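\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\hS}{\hat S}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ctr}{ctr}
\allowdisplaybreaks

\title{Exact Sampling and Its Optimal Cost for Spike-and-Slab\\ Linear Regression with Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

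\begin{document}
\maketitle

\begin{abstract}
We study spike-and-slab posterior sampling for fixed correlated designs, with neither a $\beta$-min condition nor a warm start. Let $m$ count the coefficients that violate the $\beta$-min condition, and let $\kappa$ bound an upper sparse eigenvalue. For a sufficiently sparse prior, a preprocessing step of cost $\kappa^{O(m)}$ times a polynomial yields exact independent draws in expected polynomial time each. Under Gap-ETH a factor $\kappa^{\Omega(m)}$ is unavoidable, even for a sampler that is told the true signal and may err by $1/2$ in total variation.
\end{abstract}

\section{Introduction}

Our subject is the cost of drawing from the whole posterior in Bayesian variable selection, when the data leave real doubt about which variables matter. For a design $X\in\R^{n\times p}$ and a response $y\in\R^n$, the target is
\begin{equation}\label{eq:post}
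\pi(\beta,z\mid y)\propto \exp\Big(-\frac{\|y-X_z\beta_z\|^2}{2\sigma^2}\Big)\prod_{j=1}^p\big(q\,\cN(\beta_j;0,\tau_1^2)\big)^{z_j}\big((1-q)\,\cN(\beta_j;0,\tau_0^2)\big)^{1-z_j},
\end{equation}
where $z\in\{0,1\}^p$. For $\tau_0>0$ this is the quasi-posterior of \cite{AB}, and for $\tau_0=0$ it is the ordinary posterior under a point-mass spike. The analysis is frequentist. We suppose that
\[y=X\beta^*+f+\epsilon,\qquad \epsilon\sim\cN(0,\sigma^2I_n),\]
with $X$, a $k$-sparse signal $\beta^*$ and an approximation error $f$ all fixed. The prior odds are $q/(1-q)=p^{-(1+\delta)}$, and the sparse eigenvalues of $X^\top X/n$ are at least a constant $\omega>0$.

The main theorem of Jiang \cite{Jiang} states that, for $f=0$, a Stochastic Localization sampler approximates \eqref{eq:post} within $\zeta\sqrt p$ in Wasserstein distance, for fixed $\zeta>0$, at cost $O(c^kp^3)$. It needs a warm start with no false negatives. It also needs the $\beta$-min condition, which asks every nonzero coefficient to exceed a multiple of $\sigma\sqrt{\log p/n}$. Under that condition the posterior concentrates on one model, so the theorem leaves out the cases in which selection is uncertain.

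We remove both requirements. Roughly, let $m$ be the number of nonzero coefficients below the $\beta$-min level, and let $\kappa\ge2$ bound an upper sparse eigenvalue; Assumption~\ref{as:design} gives the definitions. If $\delta>1$ and $\omega(1+\delta)>1$, Theorem~\ref{thm:main} produces \emph{exact} independent draws from \eqref{eq:post}, each in expected polynomial time, after a one-time cost of
\[O(\log p)\ \text{Lasso fits}\quad+\quad O\big(\kappa^{Cm}\,(np+n(k+m)^2)\big)\ \text{operations}.\]
For well-conditioned designs this is polynomial with up to $O(\log p)$ weak coefficients, however many strong ones there are. The remaining values of $\delta>0$ are covered with two changes: $\kappa$ becomes $p+1$ if $\omega(1+\delta)\le1$, and there is a total variation error $p^{-\Omega(k)}$ if $\delta\le1$. In the setting of \cite{Jiang} the exponential factor is $O(1)$ for every $\delta>0$.

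Theorem~\ref{thm:lower} shows that, under Gap-ETH, the exponent $m\log\kappa$ is optimal up to a constant factor. The lower bound holds for samplers that are given $\beta^*$, so no warm start can circumvent it.

\subsection{Related Literature}
Posterior contraction and selection consistency for spike-and-slab models are established in \cite{CSV,NH,AB}. Yang, Wainwright and Jordan \cite{YWJ} prove rapid mixing of a Metropolis--Hastings chain on correlated designs, under a truncated prior, when the signal is either uniformly strong or negligible. They leave open the regime in which some coefficient is of intermediate size. Informed proposals are analyzed in \cite{ZYVRR}, and a warm-started Gibbs sampler in \cite{Atchade}, again under conditions that make the posterior concentrate.

A second line of work allows intermediate coefficients but restricts the design. Montanari and Wu \cite{MW} treat $n$ proportional to $p$. Kumar, Sarkar, Tian and Zhu sample in polynomial time at every noise level, for signals drawn from the prior and isotropic random designs. They need $n\gtrsim k^3\log^3p$ in \cite{KSTZ25} (see \cite{CLTZ} for a faster implementation) and $n\gtrsim k^{3/2}\log^2p+k\log^3p$ in \cite{KSTZ26}. At these sample sizes the Gram matrices of $k$ columns tend to the identity. Their prior is scaled differently from ours and their cost is polynomial in $k$, so neither result contains the other. For general correlated designs with intermediate coefficients, the best earlier guarantee we know is enumeration of $p^{O(k)}$ models. Worst-case hardness of sparse approximation is classical \cite{Natarajan}, and fixed-parameter algorithms for estimation on ill-conditioned designs appear in \cite{KKMR}. On our hard instances estimation is easy.

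Several of our tools are borrowed. The first estimate is Zhang's multi-stage Lasso \cite{Zhang10,Zhang13}, whose analysis we combine with Oliveira's transfer principle \cite{Oliveira} and Maurey's sparsification. Sparse recovery followed by rejection from one product proposal is the scheme of \cite{KSTZ25}. We use a mixture of such proposals and handle its overlaps as in \cite{KLM}. Its centers are reached by forward--backward moves like those of \cite{Zhang11,YWJ}. They are counted by the fingerprint idea of Kleitman and Winston \cite{KW}, which \cite{JPP} used for approximate counting. The new step is Lemma~\ref{lem:few}: the path to a center has bounded length, and so it meets few coordinates worth examining.

\subsection{Notation \& Outline}
We identify $z$ with the model $S=\{j:z_j=1\}$. Put $S^*=\supp(\beta^*)$, $k=|S^*|\ge1$ and $\ell=\log p$. Unmarked norms are Euclidean or operator norms. The numbers $\phi_-(t)$ and $\phi_+(t)$ are the smallest and largest eigenvalues of $X_J^\top X_J/n$ over $|J|\le t$. Positive constants $c,C$ depend only on $(\omega,\delta)$, and $p$ exceeds such a constant. Upper bounds count real arithmetic operations, including elementary functions and uniform or Gaussian draws. Section~\ref{sec:sampler} builds the sampler on a good event for the noise, and Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:stat} shows that the good event is likely and bounds the posterior mass of large models.

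\section{(Exact) Fingerprint Sampler}\label{sec:sampler}
This section (1) reduces sampling to finding a list of models that covers the posterior; (2) computes one model that covers all distant ones; (3) covers the rest with a short list.

\subsection{Preliminaries: From Covering to Sampling}
We use the prior scaling of \cite{Jiang}, with the constants of proportionality set to one.

\begin{assumption}\label{as:prior}
For some $\delta>0$, $q/(1-q)=p^{-(1+\delta)}$ and $\tau_1=\sigma p/\sqrt n$. The spike scale $\tau_0\ge0$ is arbitrary, and $\|X_j\|^2=n$ for all $j$.
\end{assumption}

Given $\omega\in(0,1]$, fix $0<\gamma\le\min\{1/8,\delta/17\}$. If $\delta>1$, we also require $\gamma\le(\delta-1)/16$. If $\omega(1+\delta)>1$, we also require $\gamma\le(\omega(1+\delta)-1)/10$. The set of \emph{weak} coordinates is
\[W=\big\{j\in S^*:|\beta_j^*|<B\sigma\sqrt{\ell/n}\big\},\qquad B=\max\Big\{\frac{256}{\omega},\,2\sqrt{\frac{7+3\delta}{\gamma\omega}}\Big\}.\]

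\begin{assumption}\label{as:design}
The algorithm is given $\omega$, real numbers $m$ and $\kappa\ge2$, and an integer $s\le p$ such that
\begin{enumerate}
\item[(i)] $m\ge|W|+\big(1+\|f\|^2/\sigma^2+\|\beta^*\|^2/\tau_1^2\big)/\ell$;
\item[(ii)] $s\ge C_0(k+m)$ and $\phi_-(s)\ge\omega$;
\item[(iii)] $1+\phi_+(N)\le\kappa$, where $N=\lceil C_2\kappa^8m\rceil$.
\end{enumerate}
\end{assumption}

Here $C_2$ and then $C_0$ are chosen large in terms of $(\omega,\delta)$. The generic constants in the lemmas below do not depend on them. Only (ii) restricts the design, since $\kappa=1+\|X\|^2/n\le p+1$ always satisfies (iii). Note also that (ii) forces $s\le n$.

Rescale by $\theta=\sqrt n\beta/\sigma$ and absorb the slab into the design:
\[A=\begin{bmatrix}X/\sqrt n\\ I_p/p\end{bmatrix},\qquad Y=\begin{bmatrix}y/\sigma\\0\end{bmatrix},\qquad Q(\theta)=\|Y-A\theta\|^2=\frac{\|y-X\beta\|^2}{\sigma^2}+\frac{\|\beta\|^2}{\tau_1^2}.\]
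Then $\|Av\|^2\ge\omega\|v\|^2$ for $s$-sparse $v$, and $\|Av\|^2\le\kappa\|v\|^2$ for $N$-sparse $v$. Let $\theta^S$ minimize $Q$ among vectors supported on $S$. Put $R(S)=Q(\theta^S)$ and $h^S=A^\top(Y-A\theta^S)$. The vector $h^S$ vanishes on $S$, and
\begin{equation}\label{eq:expand}
Q(\theta^S+u)=R(S)-2\langle h^S,u\rangle+\|Au\|^2\qquad(u\in\R^p).
\end{equation}
Gaussian integration gives $\pi(S\mid y)\propto w(S):=e^{-E(S)/2}$, where
\begin{equation}\label{eq:energy}
E(S)=R(S)+2(2+\delta)\ell|S|+\Lambda(S),\qquad \Lambda(S)=\log\det(A_S^\top A_S).
\end{equation}
Given $S$, the active part of $\theta$ is $\cN(\theta^S_S,(A_S^\top A_S)^{-1})$, and the inactive $\beta_j$ are independent $\cN(0,\tau_0^2)$. For $|S|\le s$, computing $\theta^S$, $h^S$ and $E(S)$ takes $O(np+ns^2)$ operations.

Adding a column multiplies a Gram determinant by the squared distance of that column from the span of the others. For $A$ this factor lies in $[p^{-2},2]$, and it is at least $\omega$ if at most $s$ columns are involved. Hence
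\begin{equation}\label{eq:det}
|\Lambda(S)-\Lambda(T)|\le\gamma\ell|S\sd T|\ \text{ if }|S\cup T|\le s,\qquad\Lambda(T)\ge-2\ell|T|\ \text{ for all }T.
\end{equation}

Say that $S$ \emph{covers} $T$ if
\[w(T)\le p^{-|S\sd T|}w(S),\qquad\text{equivalently}\qquad E(T)-E(S)\ge2\ell|S\sd T|.\]
Let $\cF$ be the family of all models if $\delta>1$, and of models of size at most $s/2$ if $\delta\le1$. We will construct a list $\cL\subseteq\cF$ and a map $\ctr:\cF\to\cL$ such that the \emph{center} $\ctr(T)$ covers $T$. These suffice for sampling.

\begin{algorithm}[H]
\caption{One draw, given $\cL$ and $\ctr$}\label{alg:draw}
\begin{algorithmic}
\REPEAT
\STATE Draw $S\in\cL$ with probability proportional to $w(S)$
\STATE Form $T$ by toggling each of the $p$ coordinates independently with probability $1/(p+1)$
\STATE If $T\in\cF$ and $\ctr(T)=S$, accept with probability $p^{|S\sd T|}w(T)/w(S)$
\UNTIL{some $T$ is accepted}
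\RETURN $T$ and a draw from the Gaussian law $\pi(\beta\mid T,y)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reject}
Algorithm~\ref{alg:draw} samples exactly from \eqref{eq:post} conditioned on the model lying in $\cF$. Its expected number of trials is at most $e$.
\end{lemma}
\begin{proof}
Write $w(\cL)=\sum_{S\in\cL}w(S)$ and $\mathcal Z=(1+1/p)^pw(\cL)$. A trial proposes $(S,T)$ with probability $w(S)p^{-|S\sd T|}/\mathcal Z$. The acceptance probability is at most one because $\ctr(T)$ covers $T$. So a trial accepts a given $T\in\cF$ with probability $w(T)/\mathcal Z$. These probabilities sum to at least $1/e$, since $\cL\subseteq\cF$.
\end{proof}

\subsection{Warm Start: Computing the First Center}
Write $Y=A\theta^*+\xi+r$, where $\xi=(\epsilon/\sigma,0)$ and $r=(f/\sigma,-\theta^*/p)$. By Assumption~\ref{as:design}(i), $1+\|r\|^2\le m\ell$. Let $P_S$ be the orthogonal projection onto the column span of $A_S$. Define $\theta^\circ$, supported on $S^*$, by $A\theta^\circ=A\theta^*+P_{S^*}\xi$. For $J\subseteq[p]\setminus S^*$ put
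\[g=A^\top(I-P_{S^*})\xi,\qquad Z_J=\|(P_{S^*\cup J}-P_{S^*})\xi\|^2,\qquad\chi_J=p^{-(1+2\gamma)|J|}e^{(1-\gamma)Z_J/2}.\]
For the rest of Section~\ref{sec:sampler} we work on the event
\[\cE=\Big\{\sum_{J\ne\emptyset}\chi_J\le1\Big\}\cap\Big\{\|\theta^\circ-\theta^*\|_\infty\le2\sqrt{\ell/\omega}\Big\},\]
which has probability at least $1-p^{-\gamma}$ by Proposition~\ref{prop:stat}.

We record its consequences. Since $\chi_J\le1$, and $1+2\gamma\le(1+8\gamma)(1-\gamma)(1-2\gamma)$ for $\gamma\le1/8$,
\begin{equation}\label{eq:Z}
\exp\Big(\frac{Z_J}{2(1-2\gamma)}\Big)\le\chi_J\,p^{(1+8\gamma)|J|},\qquad\text{so}\qquad\frac{Z_J}{1-2\gamma}\le2(1+8\gamma)\ell|J|.
\end{equation}
The vector $g$ vanishes on $S^*$, and $g_j^2\le(1+p^{-2})Z_{\{j\}}$ elsewhere. Together with the choice of $B$, this gives
\begin{equation}\label{eq:g}
\|g\|_\infty^2\le2(1+8\gamma)\ell\le4\ell,\qquad|\theta_j^\circ|\ge B\sqrt\ell/2\quad(j\in S^*\setminus W).
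\end{equation}
For every $v$,
\begin{equation}\label{eq:oracle}
Q(\theta^\circ+v)-Q(\theta^\circ)=\|Av\|^2-2\langle g,v\rangle-2\langle r,Av\rangle.
\end{equation}
If $v$ is supported on $S^*\cup J$, then $|\langle g,v\rangle|\le\sqrt{Z_J}\|Av\|$. Young's inequality then yields
\begin{equation}\label{eq:two}
\big|Q(\theta^\circ+v)-Q(\theta^\circ)-\|Av\|^2\big|\le(1-\gamma)\|Av\|^2+\frac{Z_J}{1-2\gamma}+\frac{m\ell}{\gamma}.
\end{equation}

The first center must have errors of order $m$, not of order $k$. The iteration that achieves this is from \cite{Zhang10,Zhang13}. We add a rounding step, because plain thresholding would lose a factor $\kappa$ in the fit.

\begin{lemma}[First center]\label{lem:warm}
Using $O(\log p)$ weighted Lasso problems, each solved to additive error $1$, and $O(np)$ further operations, one can compute a model $\hS$ with
\[|\hS\sd S^*|\le Cm,\qquad R(\hS)\le Q(\theta^\circ)+Cm\ell,\qquad\|A(\theta^{\hS}-\theta^\circ)\|^2\le Cm\ell.\]
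\end{lemma}
\begin{proof}
We first recall the transfer principle of \cite{Oliveira}:
\begin{equation}\label{eq:transfer}
\omega\|v\|^2\le\|Av\|^2+\frac{\|v\|_1^2}{s-1}\qquad(v\in\R^p).
\end{equation}
To prove it for $v\neq0$, let $u$ be a sum of $s$ independent vectors, each equal to $\|v\|_1\sign(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Put $H=X^\top X/n-\omega I$. Since $u$ is $s$-sparse,
\[0\le\mathbb E\,u^\top Hu=s(s-1)\,v^\top Hv+s(1-\omega)\|v\|_1^2,\]
which implies \eqref{eq:transfer}.

Set $\lambda=64\sqrt\ell/\omega$ and start from $F=\emptyset$. One stage finds $\hat\theta$ minimizing $Q(\theta)+8\sqrt\ell\|\theta_{F^c}\|_1$ up to additive error $1$, and replaces $F$ by $F'=\{j:|\hat\theta_j|>\lambda\}$. Write $v=\hat\theta-\theta^\circ$, $U=S^*\cup F$ and $\Delta=|S^*\sd F|$, and suppose that $\Delta\le k+2m$.

Compare the objective at $\hat\theta$ and at $\theta^\circ$ by \eqref{eq:oracle}. We have
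\begin{gather*}
2|\langle g,v\rangle|\le4\sqrt\ell\,\big(\|v_{F\setminus S^*}\|_1+\|v_{U^c}\|_1\big),\qquad2|\langle r,Av\rangle|\le\tfrac12\|Av\|^2+2\|r\|^2,\\
\|\theta^\circ_{F^c}\|_1-\|\hat\theta_{F^c}\|_1\le\|v_{S^*\setminus F}\|_1-\|v_{U^c}\|_1.
\end{gather*}
It follows that
\begin{equation}\label{eq:basic}
\tfrac12\|Av\|^2+4\sqrt\ell\,\|v_{U^c}\|_1\le8\sqrt{\ell\Delta}\,\|v\|+2m\ell.
\end{equation}
In particular $\|v\|_1\le3\sqrt{|U|}\|v\|+m\sqrt\ell/2$, where $|U|\le2(k+m)$. We may assume $\omega(s-1)\ge72(k+m)$. Then \eqref{eq:transfer} and \eqref{eq:basic} give
\[\frac\omega2\|v\|^2\le\|Av\|^2+m\ell\le16\sqrt{\ell\Delta}\,\|v\|+5m\ell,\qquad\text{so}\qquad\|v\|^2\le\frac{\lambda^2}{4}(\Delta+m).\]
By \eqref{eq:g}, $|\theta^\circ_j|\ge2\lambda$ on $S^*\setminus W$. Thus $|v_j|\ge\lambda$ on $(F'\sd S^*)\setminus W$, and $|F'\sd S^*|\le m+(\Delta+m)/4$. By induction, $\Delta\le5m/3+4^{-i}k$ after $i$ stages, which also justifies the supposition on $\Delta$.

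Run $\lceil\log_2p\rceil+1$ stages. As $m\ge1/\ell$, both $F$ and $F'$ are within distance $2m$ of $S^*$ at the last stage. There \eqref{eq:basic} gives $\|Av\|^2\le Cm\ell$ and
\[\|\hat\theta_{(F')^c}\|_1\le\|v_{U^c}\|_1+\lambda|U\setminus F'|\le Cm\sqrt\ell.\]
For $j\notin F'$, round $\hat\theta_j$ independently to $\lambda\sign(\hat\theta_j)$ with probability $|\hat\theta_j|/\lambda$, and to zero otherwise. Keep the coordinates in $F'$. The resulting vector $\tilde\theta$ has mean $\hat\theta$, and
\[\mathbb E\big[\|A(\tilde\theta-\hat\theta)\|^2+\lambda^2\|\tilde\theta_{(F')^c}\|_0\big]\le3\lambda\|\hat\theta_{(F')^c}\|_1\le Cm\ell.\]
Fix the coordinates one at a time so that the conditional expectation never increases. This attains the bound deterministically in $O(np)$ operations.

Let $\hS=\supp(\tilde\theta)$. Then $|\hS\sd S^*|\le Cm$ and $\|A(\tilde\theta-\theta^\circ)\|^2\le Cm\ell$. By \eqref{eq:two} and \eqref{eq:Z}, $R(\hS)\le Q(\tilde\theta)\le Q(\theta^\circ)+Cm\ell$. Applying \eqref{eq:two} to $\theta^{\hS}-\theta^\circ$ gives the last claim.
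\end{proof}

These Lasso problems take polynomial time. Indeed $Q$ is strongly convex with condition number $O(p^3)$, so $O(p^3\log(2+\|Y\|))$ proximal gradient steps from zero suffice.

\begin{lemma}[Distant models]\label{lem:far}
There is a constant $C_1$ such that, with $d=\lfloor C_1m\rfloor$, the model $\hS$ covers every $T\in\cF$ with $|T\sd\hS|>d$.
\end{lemma}
\begin{proof}
Put $E^\circ=Q(\theta^\circ)+2(2+\delta)\ell k+\Lambda(S^*)$. Lemma~\ref{lem:warm} and \eqref{eq:det} give $E(\hS)\le E^\circ+Cm\ell$. Let $J=T\setminus S^*$ and $v=\theta^T-\theta^\circ$.

Suppose that $|T|\le s/2$. Then $v$ is $s$-sparse, and \eqref{eq:g} gives
\[\gamma\|Av\|^2\ge\gamma\omega\|v_{S^*\setminus T}\|^2\ge(7+3\delta)\ell\,(|S^*\setminus T|-m).\]
Combining this with \eqref{eq:two}, \eqref{eq:Z} and \eqref{eq:det},
\[E(T)-E^\circ\ge(2+2\delta-17\gamma)\ell|J|+(3+\delta-\gamma)\ell|S^*\setminus T|-Cm\ell\ge(2+\delta)\ell|T\sd S^*|-Cm\ell.\]
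Since $|\hS\sd S^*|\le Cm$, we get $E(T)-E(\hS)\ge(2+\delta)\ell|T\sd\hS|-C'm\ell$. The claim holds with $C_1=C'/\delta$.

For arbitrary $T$, \eqref{eq:two} and the second part of \eqref{eq:det} give
\begin{equation}\label{eq:large}
E(T)-E(\hS)\ge2(1+\delta)\ell|T|-\frac{Z_J}{1-2\gamma}-C(k+m)\ell.
\end{equation}
If $T\in\cF$ and $|T|>s/2$, then $\delta>1$. By \eqref{eq:Z} and $16\gamma\le\delta-1$, the right side is at least $(1+\delta)\ell|T|-C(k+m)\ell$. This exceeds $2\ell(|T|+|\hS|)$ when $C_0$ is large.
\end{proof}

\subsection{Nearby Models: Center Computation}
The ball of radius $d$ around $\hS$ holds about $\binom pd$ models. We now cover it with $\kappa^{O(m)}$ centers, assuming in this subsection that $\omega(1+\delta)>1$.

Put $a_+=2(1+\delta-\gamma)$ and $a_-=7+2\delta$. At a model $S$, call $j$
\begin{itemize}
\item an \emph{insertion candidate} if $j\notin S$ and $(h^S_j)^2>\omega a_+\ell$;
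\item a \emph{deletion candidate} if $j\in S$ and $\omega(\theta^S_j)^2<a_-\ell$.
\end{itemize}
Fix a target $T$ with $|T\sd\hS|\le d$. Its \emph{path} starts at $S_0=\hS$. If $S_i$ covers $T$, the path stops and $\ctr(T)=S_i$. Otherwise $S_{i+1}$ is obtained by toggling all candidates at $S_i$ that lie in $S_i\sd T$.

Every model on the path lies between $\hS\cap T$ and $\hS\cup T$. For large $C_0$ and $C_2$ we have $|\hS\cup T\cup S^*|\le s/2$ and $d\le N$. We measure progress by
\[\Psi(S)=R(S)-R(T)+K\ell|S\setminus T|,\qquad K=2\kappa a_-/\omega.\]

\begin{lemma}[One step]\label{lem:step}
Let $S$ be a model on the path that does not cover $T$, and let $S'$ be the next one. Then $S'\ne S$, and there is $\Phi>0$ such that
\[0<\Psi(S)\le C\kappa\Phi,\qquad\Psi(S)-\Psi(S')\ge\frac\omega\kappa\Phi,\qquad\|A(\theta^{S'}-\theta^S)\|^2\le C\kappa\Phi.\]
\end{lemma}
\begin{proof}
Write $t_+=|T\setminus S|$, $t_-=|S\setminus T|$, $I=S'\setminus S$ and $D=S\setminus S'$. Define
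\[\Phi=\|h^S_I\|^2/\omega+a_-\ell|D|.\]
Since $S$ does not cover $T$, \eqref{eq:energy} and \eqref{eq:det} imply
\begin{align}
R(S)-R(T)&>(2+2\delta-\gamma)\ell t_+-(6+2\delta+\gamma)\ell t_-\notag\\
&\ge a_+\ell t_+-a_-\ell t_-+\gamma\ell(t_++t_-).\label{eq:lo}
\end{align}
In the other direction, apply \eqref{eq:expand} to $u=\theta^T-\theta^S$. Use $\|Au\|^2\ge\omega\|u\|^2$, and maximize over $u_j$ for $j\in T\setminus S$. With the definition of the candidates, this gives
\begin{equation}\label{eq:hi}
R(S)-R(T)\le\frac1\omega\sum_{j\in T\setminus S}(h^S_j)^2-\omega\sum_{j\in S\setminus T}(\theta^S_j)^2\le\Phi+a_+\ell t_+-a_-\ell t_-.
\end{equation}
Hence $\Phi>\gamma\ell(t_++t_-)$, and in particular $S'\ne S$. As $K\ge a_-$, \eqref{eq:lo} gives $\Psi(S)>0$. By \eqref{eq:hi}, $\Psi(S)\le\Phi+(a_++K)\ell(t_++t_-)\le C\kappa\Phi$.

Next take $u=h^S_I/\kappa-\theta^S_D$, with both vectors extended by zero. It is $d$-sparse, so $\|Au\|^2\le\kappa\|u\|^2$. Also $\theta^S+u$ is supported on $S'$. By \eqref{eq:expand},
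\begin{equation}\label{eq:descent}
R(S')-R(S)\le-\frac{\|h^S_I\|^2}\kappa+\kappa\|\theta^S_D\|^2\le-\frac{\|h^S_I\|^2}\kappa+\frac K2\ell|D|.
\end{equation}
Therefore $\Psi(S)-\Psi(S')\ge\|h_I^S\|^2/\kappa+K\ell|D|/2\ge\omega\Phi/\kappa$.

Finally take $u=\theta^{S'}-\theta^S$, which is supported on $S\cup I$. By \eqref{eq:expand} and \eqref{eq:descent},
\[\|Au\|^2=R(S')-R(S)+2\langle h^S_I,u_I\rangle\le\frac\kappa\omega\Phi+2\sqrt\Phi\,\|Au\|.\]
This proves the last inequality.
\end{proof}

So the path stops within $d$ steps, because $T$ covers itself. Bounding the number of candidates separately at each step would cost a factor $m^{O(m)}$ in the size of the list. Instead we bound their union over the whole path.

\begin{lemma}[Few candidates]\label{lem:few}
Let $S_0,\dots,S_t$ be the path of $T$. At most $N$ coordinates are candidates at one or more of $S_0,\dots,S_{t-1}$.
\end{lemma}
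\begin{proof}
Assume $t\ge1$. Since $|T\setminus S^*|\le Cm$, \eqref{eq:two} and \eqref{eq:Z} give $R(T)\ge Q(\theta^\circ)-Cm\ell$. With Lemma~\ref{lem:warm}, this shows $\Psi(S_0)\le C\kappa m\ell$.

Put $v=\theta^{\hS}-\theta^\circ$, and $u_i=\theta^{S_{i+1}}-\theta^{S_i}$ for $0\le i\le t-2$. For these $i$ we have $\Psi(S_{i+1})>0$, so the number $\Phi$ of Lemma~\ref{lem:step} is at most $\kappa\Psi(S_i)/\omega$. That lemma then gives
\[\Psi(S_{i+1})\le(1-c\kappa^{-2})\Psi(S_i),\qquad\|Au_i\|\le C\kappa\sqrt{\Psi(S_i)}.\]
Summing the geometric series,
\[\Gamma:=\|r\|+\|Av\|+\sum_{i\le t-2}\|Au_i\|\le C\kappa^{7/2}\sqrt{m\ell}.\]

\emph{Insertions.} We have $h^S=g+A^\top(r-A(\theta^S-\theta^\circ))$. So for each $S\in\{S_0,\dots,S_{t-1}\}$,
\[|h_j^{S}-g_j|\le x_j:=|A_j^\top r|+|A_j^\top Av|+\sum_{i\le t-2}|A_j^\top Au_i|.\]
The choice of $\gamma$ ensures $\omega a_+>2(1+8\gamma)$. By \eqref{eq:g}, every insertion candidate therefore has $x_j^2\ge c\ell$. Let $J$ be any set of at most $N$ such coordinates. Then $\|A_J\|^2\le\kappa$, and the triangle inequality gives
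\[c\ell|J|\le\|x_J\|^2\le\kappa\Gamma^2\le C\kappa^8m\ell.\]
For large $C_2$ this forces $|J|\le N/2$. Hence there are at most $N/2$ insertion candidates in all.

\emph{Deletions.} At most $Cm$ coordinates lie in $W$ or in $(\hS\cup T)\setminus S^*$. Any other deletion candidate $j$ has $|\theta_j^\circ|\ge B\sqrt\ell/2\ge2\sqrt{a_-\ell/\omega}$, and so
\[x_j':=|v_j|+\sum_{i\le t-2}|u_{i,j}|\ge\sqrt{a_-\ell/\omega}.\]
The vectors $v$ and $u_i$ are $s$-sparse, so $\|x'\|^2\le\Gamma^2/\omega$. The number of deletion candidates is thus at most $Cm+\Gamma^2/(a_-\ell)\le N/2$.
\end{proof}

The candidates at a model do not depend on the target. A path is therefore determined by a short string of answers, its \emph{fingerprint}, and we can try all such strings.

\begin{algorithm}[H]
\caption{Construction of $\cL$}\label{alg:list}
\begin{algorithmic}
\FOR{each string in $\{0,1\}^N$ with at most $d$ ones}
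\STATE Set $S=\hS$ and mark all coordinates as unexamined
\LOOP
\STATE Add $S$ to $\cL$, and list the unexamined candidates at $S$ in increasing order
\STATE Read one new bit for each of them and mark it as examined
\STATE If the bits run out or none of the new bits is $1$, go to the next string
\STATE Toggle in $S$ the coordinates that have just received a $1$
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:list}
Algorithm~\ref{alg:list} visits at most $\kappa^{Cm}$ models, all within distance $d$ of $\hS$. Its output contains $\ctr(T)$ whenever $|T\sd\hS|\le d$.
\end{proposition}
\begin{proof}
Follow the path $S_0,\dots,S_t$ of $T$. When a coordinate is a candidate for the first time, at some $S_i$ with $i<t$, record whether it lies in $S_i\sd T$. From then on it agrees with $T$ and is never toggled. The record has at most $d$ ones, and at most $N$ bits by Lemma~\ref{lem:few}. On this record, padded with zeros, the algorithm retraces the path.

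Each string produces at most $d+1$ models. If $d=0$ there is one string. Otherwise $d\ge C_1m/2$, and there are at most $(eN/d)^d\le(C\kappa^8)^d$ strings. The bound follows because $\kappa\ge2$.
\end{proof}

\subsection{Sampling Guarantee for Posterior \eqref{eq:post}}
We can now state the main result.

\begin{theorem}[Guarantee for the Fingerprint Sampler]\label{thm:main}
Let Assumptions~\ref{as:prior} and~\ref{as:design} hold, with $p\ge p_0(\omega,\delta)$. Put $\bar\kappa=\kappa$ if $\omega(1+\delta)>1$, and $\bar\kappa=p+1$ otherwise. With probability at least $1-p^{-\gamma}$ over $\epsilon$, the following hold.
\begin{enumerate}
\item A deterministic preprocessing step computes $\cL$ using $O(\log p)$ weighted Lasso problems and $O(\bar\kappa^{Cm}(np+ns^2))$ further operations.
\item After that, Algorithm~\ref{alg:draw} returns independent draws of $(\beta,z)$ at an expected cost of $O((1+m)(np+ns^2))$ each.
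\item If $\delta>1$, their law is exactly $\pi(\cdot\mid y)$. If $\delta\le1$, it is within $p^{-\delta s/8}$ of $\pi(\cdot\mid y)$ in total variation.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on $\cE$ and compute $\hS$ by Lemma~\ref{lem:warm}. For $T\in\cF$ with $|T\sd\hS|>d$, set $\ctr(T)=\hS$, as Lemma~\ref{lem:far} allows. If $\omega(1+\delta)>1$, use the paths for the other models and take $\cL$ from Proposition~\ref{prop:list}. If not, let $\cL$ be the whole ball of radius $d$, which has at most $(p+1)^d$ members, and set $\ctr(T)=T$ on it. In both cases $\hS\in\cL$ and all members of $\cL$ have size at most $s/2$. So $\cL\subseteq\cF$, and each visited model costs $O(np+ns^2)$. This proves the first claim.

In one trial, finding $\ctr(T)$ needs at most $d+1$ fits of size at most $s$. Evaluating $w(T)$ and drawing $\beta$ cost $O((n+|T|)|T|^2+n+p)$. Here $|T|$ is at most $s/2$ plus a binomial variable of mean less than one, so the expectation of this cost is $O(ns^2+p)$. Lemma~\ref{lem:reject} and Wald's identity give the second claim. The third follows from Lemma~\ref{lem:reject} and Proposition~\ref{prop:stat}.
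\end{proof}

\begin{remark}[The setting of \cite{Jiang}]
There $f=0$, $n=o(p)$, $\sigma$ is fixed and $\|\beta^*\|_\infty=O(1)$, so $\|\beta^*\|^2/\tau_1^2=o(1)$. Take the unspecified constants in its $\beta$-min condition and in the order of its sparse eigenvalue to be large enough. Then $W=\emptyset$, and we may use $m=2/\ell$, $\kappa=p+1$ and $s\asymp k$. Apart from the Lasso fits, which replace the assumed warm start, the cost is $O(np+nk^2)$.

The Wasserstein error improves too. It is zero if $\delta>1$. Otherwise, each conditional law $\pi(\beta\mid S,y)$ has second moment at most $M_2=\tau_1^2(p+\|y\|^2/\sigma^2)+p\tau_0^2$, so $W_2^2\le4M_2\,p^{-\delta s/8}$.
\end{remark}

\begin{remark}[Correlated Gaussian designs]
Let $X$ have independent $\cN(0,\Sigma)$ rows, with the spectrum of $\Sigma$ in $[1/\nu,\nu]$, and then normalize its columns. By the singular value bounds of \cite{DS} and a union bound, $n\gtrsim s\log p$ gives $1/(9\nu^2)\le\phi_-(s)\le\phi_+(s)\le9\nu^2$ with high probability. For fixed $\nu$ and $\delta\ge9\nu^2$, we thus sample exactly from $n\asymp(k+m)\log p$ observations, at a cost of $2^{O(m)}$ times a polynomial. In particular, if $f=0$, $k=O(\log p)$ and $\|\beta^*\|^2=O(k\tau_1^2)$, the cost is polynomial however small the nonzero coefficients are.
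\end{remark}

\begin{remark}[By-products]
For $\delta>1$, the most probable model is covered only by itself and so belongs to $\cL$. Moreover $w(\cL)\le\sum_Tw(T)\le e\,w(\cL)$. The preprocessing therefore finds that model exactly, and the marginal likelihood within a factor $e$.
\end{remark}

\section{(Conditional) Lower Bound}\label{sec:hard}
This section shows that the exponential factor in Theorem~\ref{thm:main} is needed. For $\eta_0>0$, the \emph{gap problem} is to distinguish satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\eta_0M$ clauses. It is NP-hard for some $\eta_0$, by the PCP theorem \cite{ALMSS}. We use Gap-ETH \cite{Dinur,MR} in the following form: for some $\eta_0,c_0>0$, no bounded-error randomized algorithm solves the gap problem in time $O(2^{c_0M})$.

Fix $\delta>0$ and $\rho\in(0,1/16]$, and put $\omega=1-\rho$, $\sigma=1$ and $f=0$. Constants may now depend also on $\eta_0$ and $c_0$. The reduction must generate $y$ from the model without knowing a satisfying assignment. It plants a known signal on auxiliary columns, and the posterior then prefers other columns that encode an assignment.

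\subsection{Preliminaries: From Formulas to Designs}
As is usual in such reductions, split the clauses into $V=\lceil M/b\rceil$ blocks of at most $b\le M$ clauses. A \emph{label} of a block is an assignment to its variables that satisfies all its clauses. A block has at most $8^b$ labels. We may assume it has at least one, since otherwise the formula is unsatisfiable.

Let $\mathcal O$ be the set of occurrences of variables in clauses. For a label $j$, the vector $a_j\in\{0,\pm1\}^{\mathcal O}$ records the value of the variable at each occurrence in its block, and is zero elsewhere. Let $\Pi$ be the orthogonal projection of $\R^{\mathcal O}$ that subtracts from each entry the mean over all occurrences of the same variable. If variable $i$ occurs $n_i$ times in all and $n_{vi}$ times in block $v$, then
\[\|\Pi a_j\|^2=\sum_i\big(n_{vi}-n_{vi}^2/n_i\big)\le3b\]
for every label $j$ of block $v$. So we can define $\alpha_v>0$ by $\alpha_v^2=\rho-\rho\|\Pi a_j\|^2/(6b)\in[\rho/2,\rho]$.

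Give each block $L$ further columns, called \emph{anchors}, where $L$ is a constant. Put $\bar p=M(8^b+L)$ and $p=(200\bar p)^{1/\varepsilon^2}$, where $1/\varepsilon\ge2$ is a large integer constant. The columns of $X/\sqrt n$ lie in $\R^p\oplus\R^V\oplus\R^{\mathcal O}$, so $n=O(p)$. In block $v$ they are
\[\Big(\sqrt\omega\,e_j,\ \alpha_ve_v,\ \sqrt{\tfrac{\rho}{6b}}\,\Pi a_j\Big)\ \text{ for a label},\qquad\Big(\sqrt{1-\tfrac\rho L}\,e_j,\ \sqrt{\tfrac\rho L}\,e_v,\ 0\Big)\ \text{ for an anchor}.\]
The remaining columns are $(e_j,0,0)$. They are orthogonal to all others, so the posterior factorizes and we ignore them.

All columns are unit vectors. The three groups of rows contribute positive semidefinite matrices to $G=X^\top X/n$, of norms at most $1$, $\rho(8^b+1)$ and $\rho8^b/2$. The first is at least $\omega I$. Hence
\begin{equation}\label{eq:spec}
(1-\rho)I\preceq G\preceq(1+2\rho8^b)I.
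\end{equation}
Define $\mu>0$ by $\omega\mu^2=2(2+\delta)\ell$, and put $F_v=\mu(\alpha_v+\omega/\alpha_v)$. The signal $\theta^*=\sqrt n\beta^*$ equals $F_v/\sqrt{\rho L}$ on the anchors of block $v$, and zero on all columns that are not anchors. Thus $k=LV$. In block $v$,
\[(G\theta^*)_j=\mu(\alpha_v^2+\omega)\ \text{ for a label},\qquad(G\theta^*)_j=\alpha_v\mu\sqrt{\rho/L}+\iota_v\ \text{ for an anchor},\]
where $|\iota_v|\le C\mu/\sqrt L$. Fix $L$ so that $|\iota_v|\le\omega\mu/2$.

Let $T$ be a set of labels and anchors, and let $\theta$ be supported on $T$. Write $T_v$ for the labels and $T_v'$ for the anchors of $T$ in block $v$. Put
\[x_v=\alpha_v\sum_{j\in T_v}\theta_j+\sqrt{\rho/L}\sum_{j\in T_v'}\theta_j,\qquad u=\sum_v\sum_{j\in T_v}\theta_ja_j.\]
Completing the square around $x_v=\alpha_v\mu$ gives
\begin{equation}\label{eq:sos}
\theta^\top G\theta-2\theta^\top G\theta^*+\omega\mu^2|T|+\mu^2\sum_v\alpha_v^2=\cP(T,\theta):=\sum_v\cP_v+\frac\rho{6b}\|\Pi u\|^2,
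\end{equation}
where
\[\cP_v=(x_v-\alpha_v\mu)^2+\omega\sum_{j\in T_v}(\theta_j-\mu)^2+\sum_{j\in T'_v}\Big[\big(1-\tfrac\rho L\big)\theta_j^2-2\iota_v\theta_j+\omega\mu^2\Big].\]
Each bracket is at least $\omega(\theta_j^2+\mu^2)/2$, so $\cP\ge0$. If $T_0$ consists of the $V$ labels of a satisfying assignment, then $\cP(T_0,\mu\mathbf 1_{T_0})=0$.

\subsection{Decoding a Posterior Draw}
Call block $v$ \emph{voting} if $|T_v|=1$. Decode $T$ by giving each variable the majority value among its occurrences in voting blocks, with ties broken arbitrarily.

\begin{lemma}\label{lem:decode}
Write $\cP=\cP(T,\theta)$. Then $\mu^2|T|+\|\theta\|^2\le C(\cP+\mu^2V)$, and the decoded assignment violates at most $Cb\cP/\mu^2$ clauses. The constants do not depend on $b$ or $\varepsilon$.
\end{lemma}
\begin{proof}
With $t=|T_v|$,
\[\alpha_v\mu(t-1)=(x_v-\alpha_v\mu)-\alpha_v\sum_{j\in T_v}(\theta_j-\mu)-\sqrt{\rho/L}\sum_{j\in T_v'}\theta_j.\]
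By Cauchy--Schwarz, $\mu^2(t-1)^2\le C(t+1)\cP_v$. For integers $t\ge0$ we have $(t-1)^2/(t+1)\ge|t-1|/3$. Therefore
\[\mu^2\big(|t-1|+|T_v'|\big)+\sum_{j\in T_v}(\theta_j-\mu)^2+\sum_{j\in T'_v}\theta_j^2\le C\cP_v.\]
Summing over $v$ gives the first claim. It also shows that at most $C\cP/\mu^2$ blocks are non-voting or have a label with $\theta_j<\mu/2$.

Consider the assignment that gives each variable the sign of the mean of $u$ over its occurrences. In any other block, an occurrence $o$ that disagrees with this assignment has $|(\Pi u)_o|\ge\mu/2$. By \eqref{eq:sos} there are at most $24b\cP/(\rho\mu^2)$ such occurrences. So this assignment disagrees with at most $Cb\cP/\mu^2$ occurrences in voting blocks, and the majority assignment does no worse. A violated clause either lies in a non-voting block or contains a disagreeing occurrence.
\end{proof}

\begin{lemma}\label{lem:conc}
Suppose that the formula is satisfiable and $\varepsilon$ is small enough. With probability at least $0.99$ over the noise, the posterior gives mass at least $0.99$ to models whose decoding violates fewer than $\eta_0M$ clauses.
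\end{lemma}
\begin{proof}
Let $\zeta=X^\top\epsilon/\sqrt n$. The choice of $p$ gives $2\log(200\bar p)\le\varepsilon^2\mu^2$. There are at most $\bar p$ labels and anchors, so with probability at least $0.99$ all of them have $|\zeta_j|\le\varepsilon\mu$.

By \eqref{eq:energy} and \eqref{eq:sos}, after subtracting a constant from $E$,
\[E(T)=\min_{\supp(\theta)\subseteq T}\big\{\cP(T,\theta)-2\langle\zeta,\theta\rangle+p^{-2}\|\theta\|^2\big\}+\Lambda(T).\]
Here $|T|\log\omega\le\Lambda(T)\le|T|\log2$. Taking $\theta=\mu\mathbf 1_{T_0}$ gives $E(T_0)\le4\varepsilon\mu^2V$. For any $T$ we have $2|\langle\zeta,\theta\rangle|\le\varepsilon(\mu^2|T|+\|\theta\|^2)$, and also $2\log\bar p+\log(1/\omega)\le\varepsilon\mu^2$. So, for small $\varepsilon$, Lemma~\ref{lem:decode} gives
\[E(T)-2|T|\log\bar p\ge\cP(T,\theta^T)-2\varepsilon\big(\mu^2|T|+\|\theta^T\|^2\big)\ge\tfrac12\cP(T,\theta^T)-C\varepsilon\mu^2V.\]
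Since $\sum_T\bar p^{\,-|T|}\le e$, it follows for every $\eta>0$ that
\[\pi\big(\cP(T,\theta^T)>\eta\mu^2V\mid y\big)\le\exp\big(1-(\eta/4-C\varepsilon)\mu^2V\big).\]
Outside this set, the decoding violates at most $C\eta bV\le2C\eta M$ clauses. Choose $\eta$ to make this less than $\eta_0M$. Then choose $\varepsilon$ to make the last display at most $0.01$, which is possible because $\mu^2\ge\varepsilon^{-2}$.
\end{proof}

A \emph{weak sampler} is a randomized algorithm that receives $X$, $y$, all parameters and also $\beta^*$, and outputs a model. It may read its real inputs to any precision, at unit cost per bit. With probability at least $1/2$ over the noise, it must meet its bound on expected running time, and its output law must be within $1/2$ of $\pi(z\mid y)$ in total variation.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Fix $\delta>0$ and $\rho\in(0,1/16]$. Consider instances that satisfy Assumptions~\ref{as:prior} and~\ref{as:design}, with $f=0$, $n=O(p)$ and $X^\top X/n\succeq(1-\rho)I$.
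\begin{enumerate}
\item Under Gap-ETH there is $c>0$ such that, for every fixed $\kappa\ge3$, no weak sampler runs in time $\kappa^{cm}p^{O(1)}$ on the instances with $1+\|X\|^2/n\le\kappa$. Nor does any run in time $p^{cm+O(1)}$ on all instances.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no weak sampler runs in polynomial time, even if the spectrum of $X^\top X/n$ lies in $[1-\rho,1+16\rho]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Build the instance above. Since $\|\theta^*\|^2\le C\ell V$ and $p\ge M^4$, for large $M$ we may take $m=LV+1\le CM/b$ and $s=p$. Each entry of $X$, $\beta^*$ and $y$ can be generated to any requested precision in time polynomial in $p$ and the number of bits.

Run the sampler, stopping it after $100$ times its time bound, and decode its output. Accept if the assignment violates fewer than $\eta_0M$ clauses. A negative instance of the gap problem is never accepted. By Lemma~\ref{lem:conc} and Markov's inequality, a satisfiable formula is accepted with probability at least $0.49\cdot0.48>1/5$. A constant number of repetitions solves the gap problem with one-sided error.

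For fixed $\kappa\ge3$, let $b\ge1$ be the largest integer with $2+8^{b-1}\le\kappa$. By \eqref{eq:spec}, $1+\|G\|\le\kappa$. Also $\kappa\le16^b$ and $p=M^{O(1)}$, so $\kappa^{cm}\le2^{CcM}$ with $C$ independent of $\kappa$. For unrestricted $\kappa$, take $b=\lceil\log_2M\rceil$. Then $p\le M^C$, and again $p^{cm}\le2^{CcM}$. Either bound contradicts Gap-ETH when $c$ is small. For the second claim, take $b=1$ and use \eqref{eq:spec} and the PCP theorem.
\end{proof}

When $\rho$ is small enough that $(1-\rho)(1+\delta)>1$, Theorem~\ref{thm:main} applies to these same instances with $\bar\kappa=\kappa$. The two exponents then match up to a constant factor.

\section{(Frequentist) Control of the Noise and the Model Size}\label{sec:stat}
It remains to justify the two statistical facts used in Section~\ref{sec:sampler}. Neither requires the posterior to concentrate on $S^*$.

\begin{proposition}\label{prop:stat}
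Under Assumptions~\ref{as:prior} and~\ref{as:design}, $\mathbb P(\cE)\ge1-p^{-\gamma}$. On $\cE$,
\[\pi(\|z\|_0>s/2\mid y)\le p^{-\delta s/8}.\]
\end{proposition}
\begin{proof}
The vector $\xi$ is centered Gaussian with covariance at most $I$, and $P_{S^*\cup J}-P_{S^*}$ is a projection of rank $|J|$. So $Z_J$ is a sum of $|J|$ independent $\chi^2_1$ variables with weights in $[0,1]$, and $\mathbb Ee^{(1-\gamma)Z_J/2}\le\gamma^{-|J|/2}$. Thus
\[\mathbb E\sum_{J\ne\emptyset}\chi_J\le\big(1+\gamma^{-1/2}p^{-1-2\gamma}\big)^p-1\le p^{-\gamma}/2.\]
Each coordinate of $\theta^\circ-\theta^*$ is centered Gaussian with variance at most $1/\omega$. So the second condition in $\cE$ fails with probability at most $2k/p^2\le p^{-\gamma}/2$. Markov's inequality now gives the first claim.

On $\cE$, \eqref{eq:large} and \eqref{eq:Z} show that
\[\pi(T\mid y)\le\frac{w(T)}{w(\hS)}\le p^{C(k+m)-(\delta-8\gamma)|T|}\,\chi_{T\setminus S^*}.\]
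Each set $J$ equals $T\setminus S^*$ for $2^k$ models $T$, and $\sum_J\chi_J\le2$ with the empty set included. Since $\delta-8\gamma\ge\delta/2$, the sum over $|T|>s/2$ is at most $2^{k+1}p^{C(k+m)-\delta s/4}$. This is at most $p^{-\delta s/8}$ when $C_0$ is large.
\end{proof}

\section{Discussion}
A lower sparse eigenvalue bound makes estimation easy whatever the sizes of the coefficients. For sampling, the sizes matter. Strong coefficients enter the cost polynomially, while each weak one multiplies it by a power of the upper sparse eigenvalue. Under Gap-ETH this cannot be avoided, even with perfect knowledge of the signal. The cost is paid once, after which independent draws take polynomial time.

The results have limits. The sampler needs valid bounds $\omega$, $m$, $\kappa$ and $s$, and we have not optimized its constants. Exactness is proved only for $\delta>1$. When $\omega(1+\delta)\le1$ we obtain $p^{O(m)}$, and we do not know whether $2^{O(m)}$ is possible there for bounded $\kappa$. Finally, the lower bound uses a worst-case design and signal, so it leaves room for polynomial-time samplers under distributional assumptions such as those of \cite{KSTZ25,KSTZ26}.

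\end{document}
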